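# Regional Gradient Observability of Caputo Diffusion from Any Interior Point of a Gaussian Random Medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the initial gradient of a Caputo diffusion equation of order $0<\alpha\le1$ from one pointwise sensor, in a smooth bounded domain of dimension $n\ge2$. The anisotropic diffusion tensor is known. For almost every tensor, with respect to Gaussian laws of sufficiently high but finite smoothness, we prove that *every* interior sensor position is gradient strategic for every subregion whose complement contains a ball. Under an a priori bound of Sobolev order $s>\max(1,n/2-2)$, the error at noise level $\varepsilon$ is $O(|\log\varepsilon|^{-(s-1)\theta})$, uniformly on compact sets of positions, where
$$\theta=\min\Big\{\frac1n,\ \frac{2-\alpha}{2n-2}\Big\}.$$
For recovery in the whole domain, this is the exact order of the worst-case error at almost every position. In that problem, a zonal sensor can achieve a better exponent if, and only if, $n\alpha>2$.

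## 1. Introduction

Observability of a distributed parameter system means that its initial state can be deduced from measurements. For diffusion equations with finitely many sensors, it is decided by a rank condition on each eigenspace [11]. Regional observability [2] restricts attention to a subregion, and regional gradient observability [19] asks for the initial gradient there. The latter notion was carried over to Riemann–Liouville equations by Ge, Chen and Kou [14], and to Caputo equations by Zguaid, El Alaoui and Torres [20].

The one-dimensional simulations of [20] raise two questions. The error blows up at many sensor positions, so one asks whether a sensor must be placed with care. A zonal sensor also performs better than a pointwise one, and the authors ask for a theory of this difference.

For the whole domain, careful placement is unavoidable, because the nodal sets of the eigenfunctions form a dense set of bad positions. Quantitative results on an interval accordingly need Diophantine conditions on the position [7, 9]. In higher dimensions, generic operators have simple spectrum [18], so almost every position gives uniqueness. Further generic properties of eigenfunctions are studied in [1, 3]. Simplicity alone gives no error bound and says nothing about the exceptional positions.

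We show that, for almost every medium in the sense of Section 2, the regional problem has no exceptional interior positions. Our main results are the following.

* All spectral gaps are at least polynomially large. At every interior point, at most $n$ eigenfunctions of frequency at most $R$ are smaller than $e^{-R^{3/2}}$, once $R$ is large (Proposition 7 and Theorem 11).
* If the initial gradient vanishes on a given ball, any one pointwise sensor determines it. Under an a priori Sobolev bound, the error is logarithmic and locally uniform in the position (Corollary 12 and Theorem 14).
* For the whole domain and almost every position, we find the exact order of the error. Zonal sensors can improve its exponent precisely when $n\alpha>2$ (Theorem 17 and Corollary 18).

The gap estimate rests on Minami's inequality [16, 6]. Level spacing for continuum random Schrödinger operators was obtained by another method in [8]. We also use products over the spectrum, as in the moment method [12], and spectral multipliers with finite propagation speed [5]. The main new tool is Lemma 9, proved with WKB correctors: an oscillating change of the medium adds to the value of each eigenfunction at a point the same prescribed derivative of that eigenfunction.

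Section 2 formulates the problem, and Section 3 shows why restrictions on the region and the medium are needed. Section 4 treats strategic sensors and Section 5 the reconstruction. Section 6 compares the two types of sensors, and Section 7 concludes.

## 2. Problem Statement and Regional Gradient Observability

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with smooth boundary. Fix an integer $m\ge5n+4$. Let $X$ be the space of real symmetric matrix fields of class $C^m(\overline\Omega)$, and let $\mathcal A\subset X$ consist of those that are positive definite on $\overline\Omega$. For $a\in\mathcal A$, put $A=\operatorname{div}(a\nabla)$ and consider
$$
{}^C\mathcal D_{0^+}^\alpha u=Au\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0, \tag{1}
$$
where $0<\alpha\le1$ and $0<T<\infty$.

Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-A$, with real orthonormal eigenfunctions $\varphi_j$ and frequencies $\mu_j=\sqrt{\lambda_j}$. Write $u_j=\langle u_0,\varphi_j\rangle$ for $j\ge1$, and
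$$\|u_0\|_s^2=\sum_j\lambda_j^su_j^2 .$$
Throughout, $s\ge1$ and $s>n/2-2$. Note that $\|u_0\|_1$ is equivalent to $\|\nabla u_0\|_{L^2}$.

A *pointwise sensor* is the functional $f=\delta_b$, with $b\in\Omega$. A *zonal sensor* is integration against some $f\in L^2(\Omega)$. By the solution formula for (1), see [17], the output is
$$
z(t)=\sum_jc_jE_\alpha(-\lambda_jt^\alpha),\qquad c_j=u_j\,f(\varphi_j). \tag{2}
$$
The heat kernel bound gives $\sup_x\sum_j\lambda_j^{-s-2}\varphi_j(x)^2<\infty$. Hence $\sum_j|c_j|/\lambda_j\le C\|u_0\|_s$, uniformly in $b$ in the pointwise case.

The Mittag-Leffler function $E_\alpha(-x)$ is positive for $x\ge0$ and is $O((1+|x|)^{-1})$ for $|\arg x|\le\pi/4$. Thus (2) is analytic on $(0,\infty)$, we have $\int_0^\infty e^{-t}|z|\,dt\le C\|u_0\|_s$, and the Laplace transform of $z$ is
$$
\hat z(p)=p^{\alpha-1}F(p^\alpha),\qquad F(\zeta)=\sum_j\frac{c_j}{\zeta+\lambda_j}. \tag{3}
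$$

For a measurable set $\omega\subset\Omega$, let $V_\omega$ be the space of states with $\|u_0\|_s<\infty$ and $\nabla u_0=0$ almost everywhere in $\Omega\setminus\omega$.

**Definition 1.** A sensor is *gradient $\omega$-strategic* if $u_0\in V_\omega$ and $z=0$ on $(0,T)$ imply $\nabla u_0=0$.

**Definition 2.** The *worst-case error* of a sensor, or of a finite family of sensors, is
$$
\mathcal E_\omega(\varepsilon)=\sup\{\|\nabla u_0\|_{L^2(\omega)}:\ u_0\in V_\omega,\ \|u_0\|_s\le1,\ \|z\|_{L^2(0,T)}\le\varepsilon\}.
$$

**Remark 3.** For $s=1$, the gradients of the elements of $V_\omega$ form the set on which the reconstruction of [20, Section 5] is performed. Definition 2 of [20] requires certain gradients to be dense in $(L^2(\omega))^n$. For $n\ge2$ and nonempty open $\omega$, divergence-free fields prevent this. We therefore use the uniqueness property itself.

To give a meaning to "almost every medium", let $\mathbb P$ be the law of $a_0+g$, where $a_0\in\mathcal A$ is arbitrary and:

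* $(\mathcal H_1)$ $g$ is a centred Gaussian random element of $X$;
* $(\mathcal H_2)$ its Cameron–Martin space $H$ contains every symmetric matrix field $q\in C_c^\infty(\Omega)$, and $\|q\|_H\le C\|q\|_{C^{m'}}$ for some fixed $m'$.

For example, the entries of $g$ on and above the diagonal may be independent Matérn fields with spectral density $\rho(1+|k|^2)^{-r}$, where $r>m+n/2$ and $\rho>0$ is arbitrarily small. The realization $a$ is known to the observer.

Let $\mathcal A_\ell=\{a:\|a\|_X\le\ell,\ a\ge I/\ell\}$. On this set, the min–max principle and elliptic regularity give, uniformly,
$$\lambda_j\asymp j^{2/n},\qquad \|\varphi_j\|_{C^m(\overline\Omega)}\le Cj^C .$$
The letters $C,c$ denote positive constants that may change between occurrences. We recall two known results.

**Lemma 4.** *Let $a\in\mathcal A$. There are $c_0>0$ and $0<\gamma\le1/4$ such that*
$$
\#\{j:\mu_j\le t\}=c_0t^n+O(t^{n-3\gamma}). \tag{4}
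$$
*For each compact $K\subset\Omega$, there is $C\geq2$ such that*
$$
\|\varphi_j\|_{L^2(B(y,r))}\ge r^{C(1+\mu_j)}\qquad(y\in K,\ 0<r\le1/C,\ j\ge1). \tag{5}
$$

Formula (4) is Weyl's law with a power saving [15]. Estimate (5) is the Donnelly–Fefferman bound [10]. For coefficients of finite smoothness, it follows from the spectral inequality on a fixed ball [4] and the doubling inequality [13] for $e^{\mu_jt}\varphi_j(x)$.

**Lemma 5 (See [16, 6]).** *Let $\mathsf M$ be a real symmetric $N\times N$ matrix, and let $\xi_1,\dots,\xi_N$ be independent standard normal variables. The probability that $\mathsf M+\operatorname{diag}\xi$ has at least two eigenvalues in an interval $I$ is at most $C(N|I|)^2$, with $C$ absolute.*

## 3. A Counterexample

A statement about all positions can hold neither for the whole domain nor for all media.

**Proposition 6.** *For every $a\in\mathcal A$, the positions that are not gradient $\Omega$-strategic are dense. If $a=I$ and $\omega\subset\Omega$ are concentric balls, no position is gradient $\omega$-strategic.*

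*Proof.* If $\varphi_j$ has no zero in a ball, then $\lambda_j$ is at most the first Dirichlet eigenvalue of that ball. Hence every ball contains a zero $b$ of some $\varphi_j$, and the state $u_0=\varphi_j$ is invisible from $b$.

For the second assertion, choose a hyperplane through $b$ and the centre. Any nonzero $u_0\in C_c^\infty(\omega)$ that is odd across this hyperplane has zero output. ∎

## 4. Gradient Strategic Sensors

### 4.1 Separation of the eigenvalues

**Proposition 7.** *For almost every $a\in\mathcal A$, there is $C$ such that*
$$
\lambda_{j+1}-\lambda_j\ge(2j)^{-C}\qquad(j\ge1). \tag{6}
$$

*Proof.* Fix $\ell$, an integer $N\ge2$ and a small $h>0$. Put $k_0=n+m'$, $\eta=h^{k_0+1}$ and $L=\log(1/h)$. Let $E$ be the set of $a\in\mathcal A_\ell$ for which $\lambda_{j+1}-\lambda_j\le\eta^2$ for some $j<N$. We claim that
$$
\mathbb P(E)\le N^Ch^{1/2}. \tag{7}
$$
Letting $h\to0$ then proves almost sure simplicity. Taking $h$ to be a large negative power of $N$ proves (6), by the Borel–Cantelli lemma.

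*Step 1: reduction to a matrix.* In law, $a=w+\eta g$ with $w$ independent of $g$. By Fernique's theorem, the event $\|g\|_X>L$ has probability $O(h)$, and we discard it. Fix $w$. We may assume $w\in\mathcal A_{2\ell}$, since otherwise $a\notin E$.

In this proof, $\varphi_j$ denotes the eigenfunctions of $w$. Choose $N\le N'\le CN$ with $\lambda_{N'+1}(w)\ge2\lambda_N(w)$, and set
$$\mathsf M(q)=\Big(\int_\Omega q\nabla\varphi_j\cdot\nabla\varphi_k\Big)_{j,k\le N'} .$$
Write $a[u]=\int a\nabla u\cdot\nabla u$, and split $u=u'+u''$ into its first $N'$ modes and the rest. The cross term involves only $\eta g$, so
$$a[u]\ge a[u']-C\eta^2L^2w[u']+\tfrac34w[u''] .$$
By min–max, the first $N$ eigenvalues of $a$ and of $\mathsf M(a)$ differ by at most $N^C\eta^2L^2$.

*Step 2: perturbations of nearly rank one.* Consider the vectors $v(y,i)=(\partial_i\varphi_k(y))_{k\le N'}$, for $y\in\overline\Omega$ and $i\le n$. By Poincaré's inequality,
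$$\int_\Omega\sum_i(x\cdot v(y,i))^2dy\ge c|x|^2\qquad(x\in\mathbb R^{N'}).$$
Choose $N'$ of these vectors, $v_p=v(y_p,i_p)$, so that the matrix $V$ having them as columns has maximal $|\det V|$. By Cramer's rule, each $v(y,i)$ is a combination of the $v_p$ with coefficients in $[-1,1]$. It follows that $\|V^{-1}\|\le CN^{1/2}$.

Let $\chi_p\in C_c^\infty(\Omega)$ be a nonnegative bump of integral one and scale $h$, supported within distance $h$ of $y_p$. Then $q_p=\chi_p\,e_{i_p}\otimes e_{i_p}$ satisfies
$$\|q_p\|_H\le Ch^{-k_0},\qquad \|\mathsf M(q_p)-v_pv_p^T\|\le N^Ch .$$
With $\sigma=ch^{k_0}/N$, we have $\sigma^2\sum_p\|q_p\|_H^2\le1$. Hence, in law, $g=g'+\sigma\sum_p\xi_pq_p$, where the $\xi_p$ are independent standard normal variables, independent of $g'$. Fix $g'$ and discard the event $\max_p|\xi_p|>L$, which has probability $O(Nh)$.

*Step 3: counting.* Put $\mathsf M_0=\mathsf M(w+\eta g')$. If $a\in E$, the matrix
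$$\mathsf M_0+\eta\sigma V(\operatorname{diag}\xi)V^T$$
has two eigenvalues within distance $d=N^CL^2h\,\eta\sigma$ of each other. Its spectrum lies within $N^CL\eta\sigma$ of that of $\mathsf M_0$. This neighbourhood is covered by $N^C/h$ intervals of length $d$ that do not depend on $\xi$. For the centre $t$ of one of them,
$$(\eta\sigma)^{-1}V^{-1}(\mathsf M_0-t)V^{-T}+\operatorname{diag}\xi$$
has two eigenvalues of modulus at most $N^CL^2h$. By Lemma 5, the total probability is at most $N^CL^4h$. This proves (7). ∎

### 4.2 Perturbation of the eigenfunctions at a point

Fix a compact set $K\subset\Omega$ and a compact neighbourhood $K'\subset\Omega$ of it. Let $\mathcal G_\ell$ be the set of $a\in\mathcal A_\ell$ that satisfy (6), and (5) on $K'$, with $C=\ell$. Almost every $a\in\mathcal A$ belongs to some $\mathcal G_\ell$. In this subsection, $a\in\mathcal G_\ell$, $R$ is large and $\mu_j\le R$. The constants are uniform in $a$, $j$, $R$ and the point of $K$.

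Define the reduced resolvent
$$S_j=\sum_{k\ne j}\frac{\langle\cdot,\varphi_k\rangle}{\lambda_k-\lambda_j}\varphi_k .$$
By (6) and elliptic regularity, it maps $L^n$ into $W^{2,n}\subset C(\overline\Omega)$ with norm at most $R^C$. The derivative of $\varphi_j$ with respect to $a$, in the direction $q$, is
$$\dot\varphi_j[q]=S_j\operatorname{div}(q\nabla\varphi_j).$$
The implicit function theorem in $W^{2,n}\cap W^{1,n}_0$ gives, with a suitable choice of sign,
$$
\|\varphi_j(a+q)-\varphi_j(a)-\dot\varphi_j[q]\|_{L^\infty}\le R^C\|q\|_X^2\qquad\text{if }\|q\|_X\le R^{-C}. \tag{8}
$$

We first move one eigenfunction.

**Lemma 8.** *For $x\in K$, there is $q\in H$ with $\dot\varphi_j[q](x)=1$ and $\|q\|_H\le e^{CR\log R}$.*

*Proof.* The functional $\psi\mapsto S_j\psi(x)$ is represented by a function $G$ with $\|G\|_{L^{n/(n-1)}}\le R^C$, and
$$(-A-\lambda_j)G=\delta_x-\varphi_j(x)\varphi_j .$$
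Test this equation with a cutoff $\chi_h$ supported in $B(x,h)$ and equal to one on $B(x,h/2)$. We obtain
$$\int a\nabla G\cdot\nabla\chi_h=1+O(R^Ch).$$
If $h$ is a sufficiently large negative power of $R$, then $|\nabla G|\ge2$ at some point of the shell $h/2\le|y-x|\le h$. Interior estimates bound the $C^2$ norm of $G$ by $R^C$ on $h/4\le|y-x|\le2h$. Hence $|\nabla G|\ge1$ on a ball $B\subset K'$ of radius $R^{-C}$, contained in this larger shell.

Let $\chi\geq0$ be a cutoff supported in $B$ and equal to one on the concentric ball of half the radius. Then
$$\lambda_j\int\chi\varphi_j^2=\int a\nabla\varphi_j\cdot\nabla(\chi\varphi_j)\le R^C\sup_B|\nabla\varphi_j| .$$
By (5), we have $|\nabla\varphi_j(y)|\ge e^{-CR\log R}$ at some $y\in B$.

The symmetric part $\Theta$ of $\nabla\varphi_j\otimes\nabla G$ satisfies $|\Theta|\ge\frac12|\nabla\varphi_j||\nabla G|$, and its Lipschitz constant near $y$ is at most $R^C$. Take $q$ to be $\Theta(y)$ times a bump at $y$ of radius $e^{-C'R\log R}$, with $C'$ large. Since
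$$\dot\varphi_j[q](x)=-\int q:\Theta ,$$
normalization and $(\mathcal H_2)$ give the result. ∎

The next lemma moves all the eigenfunctions together.

**Lemma 9.** *Let $b\in K$, $1\le|\beta|\le5n$ and $\tau\ge2$. There is $q\in H$, with $\|q\|_H\le\tau^C$, such that*
$$
|\dot\varphi_j[q](b)-\partial^\beta\varphi_j(b)|\le R^C/\tau\qquad\text{for all $j$ with }\mu_j\le R.
$$

*Proof.* Put $M=5n$, and fix $\chi\in C_c^\infty(\Omega)$ equal to one near $K$. We allow complex $q$ and take real parts at the end.

Let $v$ be a nonzero vector, scaled so that $\xi=a(b)^{-1}v$ satisfies $\xi\cdot v=1$. For purely imaginary $\sigma$ with $|\sigma|\geq2$, set
$$e(x)=e^{\sigma\xi\cdot(x-b)},\qquad q=e\chi\,v\otimes v .$$
Then $Q:=\operatorname{div}(q\nabla)=e(\sigma Q_1+Q_2)$, where $Q_1=\chi\partial_v$ and $Q_2=\partial_v\circ\chi\partial_v$. For any differential operator $P$,
$$
[A,eP]=e\big(\sigma^2\rho P+\sigma\mathcal LP+[A,P]\big),\qquad \rho=a\xi\cdot\xi,\quad\mathcal L=2a\xi\cdot\nabla+\operatorname{div}(a\xi).
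$$
With $P_{-1}=P_0=0$, and $Q_k=0$ for $k\ge3$, define
$$
P_k=-\rho^{-1}\big(Q_k+\mathcal LP_{k-1}+[A,P_{k-2}]\big),\qquad1\le k\le M+2 .
$$
The operator $P_k$ is independent of $\sigma$ and $j$, has order at most $k$, and annihilates constants. Its coefficients are compactly supported and bounded in $C^{m-k+1}$.

The commutator in the recursion has order at most $k-1$. Since $\rho(b)=1$ and $a(b)\xi=v$, the principal parts at $b$ are
$$
P_1\sim-\partial_v,\qquad P_k\sim(-2)^{k-2}\partial_v^k\quad(k\ge2). \tag{9}
$$

Let $Y=e\sum_{k=1}^{M+2}\sigma^{-k}P_k$. By the recursion, $Z=Q+[A,Y]$ has order at most $M+3$ and coefficients of size $O(|\sigma|^{-M-1})$. Since $[A,Y]\varphi_j=(A+\lambda_j)Y\varphi_j$, we get
$$
\dot\varphi_j[q]=Y\varphi_j-\langle Y\varphi_j,\varphi_j\rangle\varphi_j+S_jZ\varphi_j .
$$
The last two terms are $O(R^C|\sigma|^{-M-1})$. For the middle one, this follows by integrating by parts against $e$. The assumption $m\ge M+4$ provides all the derivatives used. Consequently,
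$$
\dot\varphi_j[q](b)=\sum_{k=1}^M\sigma^{-k}P_k\varphi_j(b)+O(R^C|\sigma|^{-M-1}).
$$

Take $\sigma=i\tau,2i\tau,\dots,Mi\tau$ and invert the Vandermonde system. For each $k\le M$, a combination of the corresponding fields $q$, with coefficients $O(\tau^k)$, produces $P_k\varphi_j(b)+O(R^C/\tau)$.

Finally, let the direction of $v$ range over a fixed finite set such that the $\partial_v^k$ span the homogeneous operators of order $k$, for every $k\le M$. By (9) and induction on the order, the functional $\psi\mapsto\partial^\beta\psi(b)$ is a combination of the functionals $\psi\mapsto P_k\psi(b)$ with bounded coefficients. The bound on $\|q\|_H$ follows from $(\mathcal H_2)$. ∎

### 4.3 All positions simultaneously

The following lemma turns these perturbations into probability estimates.

**Lemma 10.** *Let $E\subset X$, $k\ge1$, $B\ge2$ and $0<\delta<1$. Suppose that for each $a\in E$ there is a linear map $\Lambda_a:X\to\mathbb R^k$ of norm at most $B$, with a right inverse $\mathbb R^k\to H$ of norm at most $B$, such that*
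$$
|\Lambda_a(a'-a)|\le B(\delta+\|a'-a\|_X^2)\qquad(a'\in E). \tag{10}
$$
*Then $\mathbb P(\overline E)\le B^C\delta^{k-1/2}$, where $C$ depends only on $k$ and $\mathbb P$.*

*Proof.* We may assume that $\delta$ is small. Fix an integer $r$ with $2^r\ge4k$, and put $\eta_i=\delta^{2^{-i}}$ and $L=\log(1/\delta)$. A sample $w_0$ of $\mathbb P$ can be generated by
$$w_{i-1}=w_i+\eta_ig_i,\qquad i=r,\dots,1,$$
where $w_r,g_r,\dots,g_1$ are independent and the $g_i$ are copies of $g$. Outside an event of probability $O(\delta^k)$, we have $\|g_i\|_X\le L$ for all $i$. In that case, $w_0\in\overline E$ implies
$$
\operatorname{dist}(w_i,E)<2rL\eta_i \tag{11}
$$
for $0\le i\le r$.

Let $i\ge1$, fix $w_i$ satisfying (11), and choose $a\in E$ within that distance of $w_i$. Suppose that $\|g_i\|_X\le L$ and that $w_{i-1}$ satisfies (11). Then $w_{i-1}$ is within $2rL\eta_i^2$ of some $a'\in E$, and $\|a'-a\|_X\le CL\eta_i$. By (10),
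$$|\Lambda_a(w_i-a)+\eta_i\Lambda_ag_i|\le CBL^2\eta_i^2 .$$
The Gaussian vector $\Lambda_ag_i$ has covariance at least $B^{-2}I$, so this event has conditional probability at most $(CB^2L^2\eta_i)^k$. Multiply these bounds and use $\prod_{i=1}^r\eta_i^k\le\delta^{k-1/4}$. ∎

**Theorem 11.** *Almost every $a\in\mathcal A$ has the following properties.*

1. *For every compact $K\subset\Omega$, there is $R_0$ such that, for all integers $R\ge R_0$ and all $b\in K$, the set*
$$J_R(b)=\{j:\ \mu_j\le R,\ |\varphi_j(b)|<e^{-R^{3/2}}\}$$
*has at most $n$ elements.*
2. *For almost every $b\in\Omega$, the set $J_R(b)$ is empty for all large integers $R$.*

*Proof.* By countability, we may fix $K$ and work in one set $\mathcal G_\ell$. Put $\delta_1=e^{-R^{5/4}}$ and $\delta_2=e^{-R^{3/2}}$.

We apply Lemma 10 to subsets of $\mathcal G_\ell$ on which $\mu_j\le R$ and $|\varphi_j(x)|\le\delta$ for all $j$ in a given set $J$. We take $\Lambda_aq=(\dot\varphi_j[q](x))_{j\in J}$, which has norm at most $R^C$. Condition (10) holds with constant $R^C$. Indeed, it follows from (8) when $\|a'-a\|_X\le R^{-C}$, and from the norm bound otherwise.

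*Step 1: one eigenfunction.* For fixed $x\in K$ and $j$, Lemmas 8 and 10 show that the set
$$\{a\in\mathcal G_\ell:\ \mu_j\le R,\ |\varphi_j(x)|\le\delta_1\}$$
has outer probability at most $e^{CR\log R}\delta_1^{1/2}$. This is summable over $j\le CR^n$ and over $R$. The Borel–Cantelli lemma and Fubini's theorem give assertion 2.

The bound remains summable after a union over an $r$-net of $K$ with $r=\delta_1^{1/(3n)}$, which has $O(\delta_1^{-1/3})$ points. So, almost surely and for large $R$, we have $|\varphi_j|>\delta_1$ at every point of the net whenever $\mu_j\le R$.

Given $b\in K$, expand $\varphi_j$ to order $3n$ at $b$ and evaluate at the nearest point of the net. The remainder is at most $R^Cr\delta_1=o(\delta_1)$. Hence
$$
\max_{|\beta|\le3n}|\partial^\beta\varphi_j(b)|\ge c\delta_1\qquad(b\in K,\ \mu_j\le R). \tag{12}
$$

*Step 2: $n+1$ eigenfunctions.* Choose $C_1$ such that $\|\varphi_j\|_{C^1}\le R^{C_1-1}$ when $\mu_j\le R$. Fix $x\in K$ and a set $J$ of $n+1$ indices. Let $E$ consist of the $a\in\mathcal G_\ell$ that satisfy (12) and
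$$\mu_j\le R,\qquad|\varphi_j(x)|\le R^{C_1}\delta_2\qquad(j\in J).$$
For $a\in E$ and $j\in J$, the maximum in (12) at $x$ is attained at some $\beta_j\ne0$. The operator
$$D_j=\partial^{\beta_j}\prod_{k\in J\setminus\{j\}}(A+\lambda_k)$$
has order at most $5n$, annihilates constants, and has coefficients bounded by $R^C$. It also annihilates $\varphi_k$ for $k\in J\setminus\{j\}$, while (6) and (12) give $|D_j\varphi_j(x)|\ge R^{-C}\delta_1$.

Apply Lemma 9 with $\tau=\delta_1^{-2}$ to each term of $D_j$. We obtain fields $q_j$ with $\|q_j\|_H\le\delta_1^{-C}$ such that the matrix $(\dot\varphi_k[q_j](x))_{k,j\in J}$ differs by $O(R^C\delta_1^2)$ from the diagonal matrix $(D_j\varphi_k(x))$. Thus $\Lambda_a$ has a right inverse of norm at most $\delta_1^{-C}$, and Lemma 10 gives
$$\mathbb P(\overline E)\le\delta_1^{-C}\delta_2^{\,n+1/2}.$$

There are at most $R^C$ relevant sets $J$, and a $\delta_2$-net of $K$ has $O(\delta_2^{-n})$ points. The union of the corresponding sets $\overline E$ therefore has probability at most $\delta_1^{-C}\delta_2^{1/2}$, which is summable in $R$.

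If (12) holds and $|J_R(b)|>n$ for some $b\in K$, then $a$ lies in this union, by the choice of $C_1$. The Borel–Cantelli lemma proves assertion 1. ∎

We call $a\in\mathcal A$ *typical* if it satisfies (6) and both assertions of Theorem 11. Almost every $a\in\mathcal A$ is typical, and the property does not involve $\alpha$, $T$, $s$ or $\omega$.

**Corollary 12.** *If $a$ is typical and $\Omega\setminus\omega$ contains a ball, then every pointwise sensor is gradient $\omega$-strategic.*

*Proof.* Suppose that $u_0\in V_\omega$ and $z=0$ on $(0,T)$. Analyticity, (3) and simplicity of the spectrum give $u_j\varphi_j(b)=0$ for all $j$. By Theorem 11, $u_0=\sum_{j\in J}u_j\varphi_j$ with $|J|\le n$.

On the ball we have $Au_0=0$. Applying $\prod_{k\in J\setminus\{j\}}(A+\lambda_k)$ shows that $u_j\varphi_j=0$ there. By (5), $u_j=0$. ∎

## 5. The Regional Gradient Reconstruction Method

From now on, $s>1$, the noise level $\varepsilon$ is small, and
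$$L=\log\frac1\varepsilon,\qquad\theta=\min\Big\{\frac1n,\frac{2-\alpha}{2n-2}\Big\}.$$

Suppose that $\|u_0\|_s\le1$ and $\|z\|_{L^2(0,T)}\le\varepsilon$. Splitting the Laplace integral at $T$ gives $|\hat z(p)|\le C(\varepsilon+e^{-pT})$ for $p\ge1$. By (3), for either type of sensor,
$$
|F(\zeta)|\le e^{-c_1L}\qquad(L^\alpha\le\zeta\le4L), \tag{13}
$$
with some $c_1>0$. We first estimate the residues of $F$.

**Lemma 13.** *Let $a$ satisfy (6). There is $\eta>0$ such that, for small $\varepsilon$ and $R=\lfloor\eta L^\theta\rfloor$, every pointwise sensor and every $u_0$ as above satisfy $|c_j|\le e^{-2R^n}$ whenever $\mu_j\le R$.*

*Proof.* For $\operatorname{Re}\kappa\ge1$, we have $|\kappa^2+\lambda_j|=|\kappa+i\mu_j||\kappa-i\mu_j|\ge|\kappa|$. Hence $\lambda_j/|\kappa^2+\lambda_j|\le1+|\kappa|$, and $F(\kappa^2)/\kappa$ is bounded in that half-plane.

Let $\eta\le1$ and $\kappa_1=\max(L^{\alpha/2},R)$. Estimate (13) applies to $\zeta=\kappa^2$ for $\kappa\in[\kappa_1,2\kappa_1]$. In the half-plane, this segment has harmonic measure at least $cR/\kappa_1$ at the points of $[R,2R]$. The definition of $\theta$ gives
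$$LR/\kappa_1=\min(L,RL^{1-\alpha/2})\ge R^n/\eta .$$
By the two-constants theorem, $|F|\le CRe^{-cR^n/\eta}$ on $[R^2,4R^2]$.

The function
$$\Phi(\zeta)=F(\zeta)\prod_{\mu_k\le4R}\frac{\zeta+\lambda_k}{R^2}$$
is holomorphic on $|\zeta|\le8R^2$. Estimating (3) term by term gives $|\Phi|\le e^{CR^n}$ there. A second application of the two-constants theorem yields
$$|\Phi(-\lambda_j)|\le e^{(C-c/\eta)R^n}\qquad(\mu_j\le R),$$
with $C$ and $c$ independent of $\eta$.

On the other hand, (4) and (6) imply
$$
\sum_{k\ne j}\log^+\frac{R^2}{|\lambda_k-\lambda_j|}\le C\int_{R^{-C}}^1\big(tR^n+R^{n-3\gamma}\big)\frac{dt}t\le CR^n .
$$
Thus $|\Phi(-\lambda_j)|\ge|c_j|e^{-CR^n}$. It remains to choose $\eta$ small. ∎

**Theorem 14.** *Let $a$ be typical, let $\Omega\setminus\omega$ contain a ball, and let $K\subset\Omega$ be compact. There are $C,\varepsilon_0>0$ such that, for every sensor position $b\in K$,*
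$$
\mathcal E_\omega(\varepsilon)\le C|\log\varepsilon|^{-(s-1)\theta}\qquad(0<\varepsilon<\varepsilon_0). \tag{14}
$$
*For almost every $b\in\Omega$, the estimate also holds for $\omega=\Omega$, with constants depending on $b$.*

*Proof.* Let $u_0$ be admissible in Definition 2. Take $R$ from Lemma 13, and put $J=J_R(b)$. Since $n\ge2$,
$$
|u_k|\le e^{-R^n}\qquad(\mu_k\le R,\ k\notin J). \tag{15}
$$
We recover the at most $n$ missing coefficients from the ball $W\subset\Omega\setminus\omega$, on which $Au_0=0$.

Let $W'$ be the concentric ball of half the radius. By finite propagation speed, there is $d>0$ such that $\cos(t\sqrt{-A})Au_0=0$ in $W'$ for $|t|\le d$. Put $N=\lfloor dR/3\rfloor$. For $j\in J$, define
$$
\psi(\mu)=\mu^2\Big(\frac{\sin(d\mu/N)}{d\mu/N}\Big)^N\prod_{k\in J\setminus\{j\}}(\mu^2-\lambda_k).
$$
The middle factor is the Fourier transform of an even probability density supported in $[-d,d]$, and polynomials in $A$ are local. Therefore
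$$
\sum_k\psi(\mu_k)u_k\varphi_k=0\quad\text{in }W'. \tag{16}
$$

We estimate the terms of (16) with $k\neq j$.

* Those with $k\in J\setminus\{j\}$ vanish.
* The other terms with $\mu_k\le R$ have total $L^2$ norm at most $R^Ce^{-R^n}$, by (15).
* For $\mu>R$, we have $|\psi(\mu)|\le\mu^{2n}(R/(3\mu))^N\le R^{2n}3^{-N}$. So the terms with $\mu_k>R$ have total norm at most $R^C3^{-N}$.

If $\mu_j\le R/4$, then $d\mu_j/N\le1$. Since $(\sin x)/x\ge e^{-x}$ on $(0,1]$, estimate (6) gives $|\psi(\mu_j)|\ge R^{-C}e^{-d\mu_j}$. Together with (5) on $W'$, this yields
$$|u_j|\le R^Ce^{C\mu_j}3^{-N}.$$
Combining this with (15), we find a fixed $\eta'>0$ such that $|u_j|\le e^{-cR}$ for every $j$ with $\mu_j\le\eta'R$. Hence
$$\|\nabla u_0\|_{L^2}^2\le C\sum_j\lambda_ju_j^2\le R^Ce^{-cR}+C(\eta'R)^{2-2s}.$$
This is (14), and no constant depends on $b\in K$.

For almost every $b$, the set $J$ is eventually empty. Then (15) suffices, and the ball is not needed. ∎

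The theorem gives a reconstruction procedure. Suppose that $u_0\in V_\omega$, that $\|u_0\|_s\le1$, and that the measured output is within $\varepsilon$ of $z$ in $L^2(0,T)$. The states in $V_\omega$ whose outputs are within $\varepsilon$ of the measurement form a nonempty closed convex set. Let $\tilde u_0$ be its element of least norm. Then $(\tilde u_0-u_0)/2$ is admissible in Definition 2, so
$$\|\nabla\tilde u_0-\nabla u_0\|_{L^2(\omega)}\le2\mathcal E_\omega(\varepsilon).$$

## 6. Applications

We now compare the accuracy of the two types of sensors.

### 6.1 Zonal Sensors

We begin with lower bounds that hold for both types.

**Proposition 15.** *Let $a\in\mathcal A$, and consider any finite family of zonal or pointwise sensors. For small $\varepsilon$:*

1. *$\mathcal E_\Omega(\varepsilon)\ge cL^{-(s-1)/n}$.*
2. *If $s\le m$ and $\omega$ contains a closed ball disjoint from the supports of the sensors, then $\mathcal E_\omega(\varepsilon)\ge c(L\log L)^{-(s-1)/n}$.*

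*Proof.* 1. The span of the $\varphi_j$ with $R^2\le\lambda_j\le2R^2$ has dimension at least $cR^n$. It therefore contains a state with $\|u_0\|_s=1$ such that, for each sensor, $\sum_jc_j\lambda_j^k=0$ for $0\le k<c'R^n$.

The function $\lambda\mapsto E_\alpha(-\lambda t^\alpha)$ is bounded on the disc $|\lambda-\frac32R^2|\le R^2$, uniformly in $t>0$. Taylor expansion at the centre gives $|z(t)|\le R^C2^{-c'R^n}$, whereas $\|\nabla u_0\|_{L^2}\ge cR^{1-s}$. Take $R=CL^{1/n}$.

2\. Place $N$ disjoint translates of a bump of scale $h\asymp N^{-1/n}$ in the ball. Every $u_0$ in their span with $\|u_0\|_{L^2}=1$ satisfies $\|\nabla u_0\|_{L^2}\ge c/h$ and, by interpolation, $\|u_0\|_s\le Ch^{-s}$.

The ball is at a positive distance from the sensors. The standard exponential off-diagonal estimate for $(\zeta-A)^{-1}$, together with interior regularity, gives $|F(\zeta)|\le Ce^{-c|\zeta|^{1/2}}$ for $|\arg\zeta|\le3\pi/4$. Each output is
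$$z(t)=\frac1{2\pi i}\int_{\arg p=\pm3\pi/4}e^{pt}p^{\alpha-1}F(p^\alpha)\,dp .$$
It is holomorphic and bounded by $C$ for $|\arg t|<\pi/4$, and $|z^{(k)}(t)|\le(Ck)^{2k/\alpha}$ for $k\ge1$. Closing the contour to the right shows that $z$ and all its derivatives vanish at $0$. Hence $|z(t)|\le2^{-N}$ for $t\le t_0=cN^{-2/\alpha}$.

Cover $[t_0,T]$ by $O(\log N)$ discs $|t-t_i|\le t_i/4$. Their doubles lie in the sector. By counting dimensions, choose $u_0$ so that every output vanishes to order $\lfloor cN/\log N\rfloor$ at every $t_i$. The Schwarz lemma gives $|z|\le Ce^{-cN/\log N}$ on $(0,T)$. Take $N=\lceil CL\log L\rceil$ and normalize $\|u_0\|_s$. ∎

In particular, when $n\alpha\le2$, $s\le m$ and $\omega$ has nonempty interior, the regional exponent in (14) is optimal, even if finitely many further pointwise sensors are added. This covers every order $\alpha$ in the plane.

**Proposition 16.** *Let $a$ satisfy (6), and let $\beta>n$. The zonal sensor $f=\sum_je^{-\mu_j^\beta}\varphi_j$ satisfies $\mathcal E_\Omega(\varepsilon)\le CL^{-(s-1)/\beta}$ for small $\varepsilon$.*

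*Proof.* Define $R$ by $(2R)^\beta=c_1L$, with $c_1$ from (13). Let $F_R$ be the part of $F$ with $\mu_j\le2R$. By (13) and the decay of the coefficients of $f$, we have $|F_R|\le L^Ce^{-c_1L}$ on $[L,2L]$.

The polynomial $F_R(\zeta)\prod_{\mu_k\le2R}(\zeta+\lambda_k)$ has degree at most $CR^n$ and is bounded by $L^{CR^n}e^{-c_1L}$ on that interval. By Chebyshev's inequality for polynomials, a bound of the same form holds at $-\lambda_j$ for $\mu_j\le R$. Using (6), we obtain
$$|u_j|\le\exp\big(CR^n\log L-(2^\beta-1)R^\beta\big)\qquad(\mu_j\le R).$$
Since $\beta>n$, these coefficients are negligible, and $\|\nabla u_0\|_{L^2}\le CR^{1-s}$. ∎

### 6.2 Pointwise Sensors

**Theorem 17.** *Let $a$ be typical. For every position $b\in\Omega$ of a single pointwise sensor, $\mathcal E_\Omega(\varepsilon)\ge cL^{-(s-1)\theta}$ for small $\varepsilon$. Consequently, for almost every $b$,*
$$\mathcal E_\Omega(\varepsilon)\asymp|\log\varepsilon|^{-(s-1)\theta}\qquad(\varepsilon\to0).$$

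*Proof.* By Theorem 14 and Proposition 15, only the lower bound for $n\alpha>2$ remains. We construct a state whose low modes are hidden by very small high modes.

*Step 1: selection of the modes.* Call $j$ *visible* if $|\varphi_j(b)|\ge e^{-8\mu_j^{3/2}}$. By Theorem 11, for large $t$, all but at most $n$ of the indices with $\mu_j\in[t,2t]$ are visible.

For large $R$ and small fixed $c_2,\eta>0$, put
$$\tau=c_2R^{n-1},\qquad\nu(t)=\tau(t+R^\gamma t^{1-\gamma}).$$
Starting at $R$, form consecutive intervals $[t,t')$ such that $t^{1-2\gamma}\le t'-t\le2t^{1-2\gamma}$ and $\nu(t')-\nu(t)$ is an integer. Stop at the first endpoint $Y\ge\eta\tau^{\alpha/(2-\alpha)}$. Then $Y\le\tau$, and $Y/R\to\infty$ because $n\alpha>2$.

By (4), each interval contains the frequencies of at least $ct^{n-2\gamma}$ visible indices. If $c_2$ is small, we can select exactly $\nu(t')-\nu(t)$ of them. Let $J$ be the set of all selected indices, so that $\tau Y/2\le|J|\le2\tau Y$. Define
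$$
F(\zeta)=\prod_{k\in J}\Big(1+\frac\zeta{\lambda_k}\Big)^{-1}=\sum_{j\in J}\frac{c_j}{\zeta+\lambda_j},\qquad u_0=\sum_{j\in J}\frac{c_j}{\varphi_j(b)}\varphi_j .
$$

*Step 2: the high modes are small.* Let $j\in J$ and $\mu=\mu_j\ge2R$, and put $\phi(t)=\log|1-\mu^2/t^2|$. We claim that
$$
\log\frac{\lambda_j}{|c_j|}=\sum_{k\in J\setminus\{j\}}\phi(\mu_k)=\int_R^Y\phi\,d\nu+O(\tau\mu^{1-2\gamma}\log\mu). \tag{17}
$$
On the interval containing $\mu$ and on its neighbours, both the sum and the integral are within the stated error, by (6). On any other interval, their difference is at most the $\nu$-mass times the oscillation of $\phi$. These differences add up to at most
$$C\tau\int_{t>0,\ |t-\mu|\ge c\mu^{1-2\gamma}}\frac{\mu^2t^{-2\gamma}}{|t^2-\mu^2|}\,dt\le C\tau\mu^{1-2\gamma}\log\mu ,$$
which proves (17).

We now use the classical identity
$$\int_0^\infty\phi(t)\,d(t^\beta)=\pi\cot(\pi\beta/2)\,\mu^\beta\qquad(0<\beta<2).$$
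The integral is zero for $\beta=1$ and positive for $\beta=1-\gamma$. Moreover, $\phi<0$ on $(Y,\infty)$, and $\int_0^R\phi\,d\nu\le C\tau R\log(\mu/R)$. Hence there is a fixed $C_1$ such that
$$\log(\lambda_j/|c_j|)\ge c\tau R^\gamma\mu^{1-\gamma}\qquad(\mu\ge C_1R).$$
Since $\mu^{3/2}\le\tau\mu^{1-\gamma}$, visibility gives $|u_j|\le e^{-R}$ for these modes.

On the other hand, $\sum_jc_j/\lambda_j=F(0)=1$ implies $\|u_0\|_{L^2}\ge R^{-C}$. The modes above $C_1R$ are therefore negligible, and
$$
R^{-C}\le\|u_0\|_s\le CR^{s-1}\|\nabla u_0\|_{L^2}. \tag{18}
$$

*Step 3: the output is small.* Define $P$ by $P^\alpha=3Y^2$. On the line $\operatorname{Re}p=P$, we have $|1+p^\alpha/\lambda_k|\ge2(|p|/P)^\alpha$ for all $k\in J$. Laplace inversion along this line gives
$$|z(t)|\le CP^\alpha e^{PT}2^{-|J|}\qquad(0<t<T).$$
Since $P\le C\eta^{(2-\alpha)/\alpha}\tau Y$, a small fixed $\eta$ yields
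$$|z(t)|\le e^{-c\tau Y}\le\exp\big(-cR^{(2n-2)/(2-\alpha)}\big)=\exp(-cR^{1/\theta}).$$
Take $R=CL^\theta$, normalize $\|u_0\|_s$, and use (18). ∎

**Corollary 18.** *Consider recovery in the whole domain for a typical medium. If $n\alpha\le2$, one pointwise sensor at almost any position attains the best order of error available to any finite family of sensors. If $n\alpha>2$, some zonal sensor has a strictly better exponent than every single pointwise sensor.*

*Proof.* We have $\theta=1/n$ exactly when $n\alpha\le2$. In that case, combine Theorem 17 with Proposition 15. Otherwise, combine Theorem 17 with Proposition 16, taking $n<\beta<1/\theta$. ∎

## 7. Conclusion

In almost every medium of the class considered, knowing that the initial gradient vanishes on one ball makes every interior sensor position strategic. Under an a priori Sobolev bound, one error estimate then holds on any compact set of positions. For the whole domain, the comparison of zonal and pointwise sensors is decided by the threshold $n\alpha=2$. In three dimensions, for example, the pointwise rate has $\theta=1/3$ up to $\alpha=2/3$, and $\theta$ decreases to $1/4$ for the heat equation.

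Some questions remain. For $n\alpha>2$, we proved that $\theta$ is sharp in the whole domain, but not for a proper subregion. Our proofs also use a smooth boundary and perturbations of the full diffusion tensor, so they do not cover Lipschitz domains or random scalar diffusivities.
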